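\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xv}{\mathbf x}\newcommand{\sv}{\mathbf s}\newcommand{\rv}{\mathbf r}
\newcommand{\gv}{\mathbf g}\newcommand{\hv}{\mathbf h}\newcommand{\wv}{\mathbf w}
\newcommand{\yv}{\mathbf y}\newcommand{\vv}{\mathbf v}\newcommand{\kv}{\mathbf k}
\newcommand{\nv}{\mathbf n}\newcommand{\dv}{\mathbf d}\newcommand{\zv}{\mathbf z}
\newcommand{\thetav}{\bm\theta}\newcommand{\zetav}{\bm\zeta}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
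\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large\bf Sharp Damping and Truncation Ranges for the\\
Levenberg--Marquardt Method in Binary Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the local convergence order of the weighted Levenberg--Marquardt (LM) method with damping $\|G\|^\delta$, where $G$ is the component residual, when conjugate gradients are stopped at tolerance $\|\nabla F\|^\gamma$. Chen, Yan, and Zheng proved quadratic convergence under a local error bound for exact solves and $1\le\delta\le2$. Under the same assumption, we obtain the order $\min\{2,1+\delta,\gamma,\max\{4-\delta,8-2\gamma\}\}$ whenever this number exceeds one. For $2\le\gamma\le3$, convergence is therefore quadratic for every $\delta\ge1$, and also with no damping. No rank condition is needed, and the rates carry over to the trust-region algorithm. A single $5\times4\times4$ binary completion problem shows that every subquadratic order in the formula is sharp. For all remaining parameters, including exact solves with any $\delta\ge3$, local convergence fails on this problem.
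\end{abstract}

\section{Introduction}

Binary tensor completion predicts unobserved yes-or-no outcomes from a low-rank latent tensor \cite{WL20}. Chen, Yan, and Zheng \cite{CYZ26} represent this tensor by the triple decomposition of Qi et al.\ \cite{QCBZ21} and fit it with a weighted Levenberg--Marquardt (LM) method. Their main theorem gives local quadratic convergence under an error bound for the component residual $G$. It requires exact linear solves and damping $\|G\|^\delta$ with $1\le\delta\le2$. Their trust-region implementation, however, computes steps by truncated conjugate gradients (CG). We show that truncation preserves the quadratic rate and makes the upper restriction on $\delta$ unnecessary.

The interval $[1,2]$ comes from the theory of nonlinear equations. Yamashita and Fukushima \cite{YF01} treat $\delta=2$, and Fan and Yuan \cite{FY05} treat $1\le\delta\le2$. For exact steps with $0<\delta<3$, the distance to the solution set is known to decrease with order $\min\{1+\delta,2,4-\delta\}$; see Ahookhosh et al.\ \cite[Proposition 4]{AAFV19}. Behling and Iusem \cite{BI13} show that the error bound makes the solution set a manifold, and they illustrate the harm caused by very small damping. Inexact steps are studied in \cite{DYF02,FSW10,FP11,SRA25} and surveyed in \cite{FIS24}. These analyses control the error in the step through the ratio of the linear residual to the damping. Less damping then calls for a more accurate solve, and zero damping is excluded. For instance, the recent result of Symoens et al.\ \cite{SRA25} requires $\delta<3$.

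Small singular values can also be filtered without damping. Zeng \cite{Z21} obtains quadratic convergence to nonisolated solutions by truncating the Jacobian to a prescribed rank. Hanke \cite{H97} uses early termination of CG to regularize ill-posed equations. Closest to our approach, Rebjock and Boumal \cite{RB24} show that truncated CG stops before it reacts to the small Hessian eigenvalues near a nonisolated minimum. They obtain every order below two for general objectives under the Polyak--\L{}ojasiewicz condition, but not the order two. We take from these works the idea that early stopping acts as regularization. For Gauss--Newton models, we quantify it by a short inequality that yields the sharp exponents.

The paper makes three contributions.
\begin{enumerate}
\item For damping exponent $\delta\in(0,\infty]$ and CG tolerance exponent $\gamma\in(1,\infty]$, we prove that both the distances to the root set and the iterates converge with Q-order
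\begin{equation}\label{eq:p}
 p=\min\bigl\{2,\ 1+\delta,\ \gamma,\ \max\{4-\delta,\,8-2\gamma\}\bigr\},
\end{equation}
provided $p>1$. Here $\delta=\infty$ means no damping and $\gamma=\infty$ means an exact solve. The theorem of \cite{CYZ26} is the case $\gamma=\infty$, $\delta\in[1,2]$. For $\gamma\in[2,3]$, the quadratic range becomes $\delta\in[1,\infty]$.
\item We prove the same rates for the trust-region algorithm as soon as one accumulation point is a root satisfying the local assumption. The initial point and radius are arbitrary.
\item We show that these ranges cannot be enlarged, even within binary triple completion. The order $p$ is sharp when $1<p<2$, and local convergence fails when $p\le1$. The construction also shows that $\delta=3$ is the exact threshold for local convergence of the classical LM method.
\end{enumerate}

Section~\ref{sec:model} describes the model and the method. Section~\ref{sec:eb} states the error bound and verifies it for the instance used later. Section~\ref{sec:conv} proves the rates, Section~\ref{sec:sharp} proves their sharpness, and Section~\ref{sec:concl} concludes.

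\section{Binary triple model and truncated LM algorithm}\label{sec:model}

\subsection{Penalized logistic model}

We consider objectives $F(\xv)=\sum_{\nu=1}^nf_\nu(\theta_\nu(\xv))$ on $\mathbb R^d$ and write
\[
 G=(f_\nu'(\theta_\nu))_{\nu},\qquad H=\diag(f_\nu''(\theta_\nu)),\qquad
 J=\D\thetav,\qquad \gv=\nabla F=J^TG.
\]
Thus $\D G=HJ$. The identity matrix is $E$, unmarked norms are Euclidean, and $\|\sv\|_M^2=\sv^TM\sv$.

In the model of \cite{CYZ26}, the vector $\xv$ lists the entries of $R\times R$ matrices $A_i,B_j,C_k$, which are the slices of the three factor tensors. The index $\nu$ runs over a set $\Omega$ of observed triples, and
\[
 \theta_{ijk}=\sum_{r_1,r_2,r_3}(A_i)_{r_2r_3}(B_j)_{r_3r_1}(C_k)_{r_1r_2}=\tr(A_iB_jC_k).
\]
The loss is $f_\nu(u)=q(u)$ for label $1$ and $f_\nu(u)=q(-u)$ for label $0$, where
\begin{equation}\label{eq:q}
 q(u)=\log(1+\exp(-u/\beta))+\frac\lambda\tau\log\bigl(1+\exp(\tau(u-\alpha))\bigr),
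 \qquad\alpha,\beta,\lambda,\tau>0.
\end{equation}
Our convergence results hold for general $f_\nu$ and $\thetav$. The choice $f_\nu(u)=u^2/2$ gives the classical LM method for the equations $\thetav(\xv)=0$.

\subsection{Damped and truncated step}

Fix $0<\delta\le\infty$ and $1<\gamma\le\infty$. At a point with $\gv\ne0$, set
\[
 \mu=\|G\|^\delta,\qquad \epsilon=\min\{\|\gv\|/2,\|\gv\|^\gamma\},
\]
with $\mu=0$ if $\delta=\infty$ and $\epsilon=0$ if $\gamma=\infty$. Put $W=H^{1/2}J$ and $\wv=H^{-1/2}G$. The LM system
\begin{equation}\label{eq:LM}
 (J^THJ+\mu E)\sv=-\gv
\end{equation}
is the optimality condition for
\[
 Q(\sv)=\|W\sv+\wv\|^2+\mu\|\sv\|^2 .
\]
We apply CG to \eqref{eq:LM} in exact arithmetic, with $\sv^0=0$ and a symmetric positive definite preconditioner $M$. Its residuals are $\rv^j=-\gv-(J^THJ+\mu E)\sv^j=-\frac12\nabla Q(\sv^j)$. We use the following standard facts \cite{HS52}:
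\begin{equation}\label{eq:galerkin}
 \sv^j\text{ minimizes $Q$ on }
 \mathcal K_j=\operatorname{span}\{M^{-1}\rv^0,\dots,M^{-1}\rv^{j-1}\},
 \qquad \rv^j\perp\mathcal K_j,
\end{equation}
and CG terminates with $\rv^N=0$ for a first index $N\le d$. These facts remain true for $\mu=0$. Indeed, $\gv=W^T\wv$ lies in the range of $W^TW$, so the preconditioned process runs in a subspace on which its matrix is positive definite.

The \emph{truncated step} is $\sv=\sv^k$, where $k$ is the first index with $\|\rv^k\|\le\epsilon$. We write $\rv=\rv^k$. The local iteration is
\begin{equation}\label{eq:iter}
 \xv_{t+1}=\xv_t+\sv_t,
\end{equation}
and it stops if $\gv_t=0$. For $\gamma=\infty$ and $\delta<\infty$, this is the exact iteration of \cite{CYZ26}, whatever $M$ is.

The preconditioner may change with $t$. We require its eigenvalues to stay in a fixed compact subinterval of $(0,\infty)$ near the root under study. The block preconditioner of \cite{CYZ26} has this property if its undamped blocks are nonsingular at that root. It always has it after a fixed positive multiple of $E$ is added.

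\subsection{Trust-region globalization}\label{sec:tr}

We use Algorithm 1 of \cite{CYZ26} with the original curvature $H$ and the tolerance above. Given a radius $\Delta_t>0$, follow the polygon $\sv^0,\sv^1,\dots,\sv^k$ until it ends or reaches Euclidean norm $\Delta_t$ \cite{S83}. The resulting trial step $\sv$ has predicted reduction $P=\frac12(Q(0)-Q(\sv))$. The Cauchy step minimizes $Q$ along $-\gv$ within the radius. It replaces $\sv$ if its predicted reduction exceeds $2P$. Hence the final trial step satisfies
\begin{equation}\label{eq:cauchy}
 P\ge\tfrac14\|\gv\|\min\Bigl\{\Delta_t,\frac{\|\gv\|}{1+\|J^THJ+\mu E\|}\Bigr\}.
\end{equation}
It is accepted if $\rho_t=(F(\xv_t)-F(\xv_t+\sv))/P$ is at least a fixed threshold in $(0,1/4)$. The radius is divided by four if $\rho_t<1/4$, and it does not decrease otherwise.

\section{Local residual error bounds}\label{sec:eb}

Let $\mathbb X^*=\{\xv:G(\xv)=0\}$ and $e=e(\xv)=\dist(\xv,\mathbb X^*)$. We work under the assumption of \cite{CYZ26}.

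\begin{assumption}\label{ass}
The maps $f_\nu$ and $\thetav$ are $C^2$, the set $\mathbb X^*$ is closed, and $\xv^\circ\in\mathbb X^*$. On an open ball $U$ centered at $\xv^\circ$, the matrices $H$ and $J$ are bounded and Lipschitz, and
\[
 H(\xv)\succeq mE,\qquad \|G(\xv)\|\ge c\,e(\xv)
\]
for some $m,c>0$.
\end{assumption}

Below, $C$ and $c$ are positive constants that may change from line to line, and $\asymp$ means that the ratio of two quantities lies between such constants. We put $F^*=F(\xv^\circ)$ and $\hv=\xv-\bar\xv$, where $\bar\xv$ is a root nearest to $\xv$.

\begin{lemma}[Equivalent error measures]\label{lem:basic}
Under Assumption~\ref{ass}, for $\xv$ near $\xv^\circ$,
\[
 \|G\|\asymp\|\wv\|\asymp\|\gv\|\asymp e,\qquad F-F^*\asymp e^2,\qquad
 Q(-\hv)\le Ce^4+\mu e^2 .
\]
\end{lemma}
\begin{proof}
We have $\bar\xv\in U$, since $\|\bar\xv-\xv^\circ\|\le2\|\xv-\xv^\circ\|$. The error bound and the boundedness of $\D G$ give $\|\wv\|\asymp\|G\|\asymp e$. Since $\D G$ is Lipschitz and $G(\bar\xv)=0$, we have $\|\wv-W\hv\|\le Ce^2$. This gives the bound for $Q(-\hv)$, and also
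\[
 e\|\gv\|\ge\hv^T\gv=\wv^TW\hv\ge\|\wv\|^2-Ce^3\ge ce^2 .
\]
The bound $\|\gv\|\le Ce$ is immediate. Finally, $f_\nu''\asymp1$ on the interval $\theta_\nu(U)$, and $f_\nu'$ vanishes at $\eta_\nu=\theta_\nu(\xv^\circ)$. Hence $f_\nu(\theta_\nu)-f_\nu(\eta_\nu)\asymp(\theta_\nu-\eta_\nu)^2\asymp G_\nu^2$. Summing over $\nu$ gives $F-F^*\asymp e^2$.
\end{proof}

The following instance will supply the lower bounds.

\begin{example}[A $5\times4\times4$ completion problem]\label{ex}
Let $R=2$, and observe label $1$ at the twelve indices
\[
 \Omega=\{(i,j,j):1\le i\le5,\ j=1,2\}\cup\{(1,3,3),(2,4,4)\}.
\]
We abbreviate $(i,j,j)$ to $ij$ and list these entries in order of increasing $j$. In \eqref{eq:q}, take $\alpha=\tau=1$ and $\lambda=2/[\beta(1+\exp(1/\beta))]$, with $\beta>0$ to be chosen. Then $q'(1)=0$ and $q''>0$. The roots are therefore the zeros of $\zetav=\thetav-\mathbf 1$, for every $\beta$.

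With $E_{11},E_{12},E_{21},E_{22}$ denoting the matrix units, define a root $\xv^\circ$ by
\begin{gather*}
 A_1=E_{11},\qquad A_2=E_{22},\\
 A_3=\tfrac12E+E_{12},\qquad A_4=\tfrac12E+E_{21},\qquad A_5=\tfrac12E-E_{12}-E_{21},\\
 B_1=C_1=E,\quad B_2=\sqrt2E,\quad C_2=E/\sqrt2,\quad B_3=C_3=E_{11},\quad B_4=C_4=E_{22}.
\end{gather*}
\end{example}

\begin{proposition}[An error-bound certificate]\label{prop:eb}
Example~\ref{ex} satisfies Assumption~\ref{ass}, and $e\asymp\|\zetav\|$ near $\xv^\circ$. The nullspace of $J(\xv^\circ)^T$ is spanned by $\yv^\circ=(\bm\omega^\circ,-\bm\omega^\circ,0,0)$, where $\bm\omega^\circ=(3,3,-2,-2,-2)$.
\end{proposition}
\begin{proof}
Put $V_j=B_jC_j$ and $Y_j=\sum_iy_{ij}A_i$, with $y_{ij}=0$ at unobserved indices. The blocks of $J^T\yv$ corresponding to $A_i$, $B_j$, and $C_j$ are
\begin{equation}\label{eq:adjoint}
 \Bigl(\sum_jy_{ij}V_j\Bigr)^T,\qquad (C_jY_j)^T,\qquad (Y_jB_j)^T .
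\end{equation}
At $\xv^\circ$, they all vanish exactly when $y_{13}=y_{24}=0$, $Y_1=Y_2=0$, and $y_{i1}+y_{i2}=0$ for all $i$. The matrices $A_1,\dots,A_4$ form a basis, and $\sum_i\omega_i^\circ A_i=0$. This identifies the nullspace.

Let $\hat\zetav$ be $\zetav$ with the entry $\zeta_{52}$ deleted. Since $y_{52}^\circ\ne0$, this map has a surjective derivative at $\xv^\circ$. The implicit function theorem gives $\dist(\xv,\hat\zetav^{-1}(0))\le C\|\hat\zetav(\xv)\|$ locally. The matrices $A_1,\dots,A_4$ remain a basis nearby, so the equations
\begin{equation}\label{eq:V}
 \tr\bigl(A_i(V_2-V_1)\bigr)=\zeta_{i2}-\zeta_{i1},\qquad1\le i\le4,
\end{equation}
express $V_2-V_1$ linearly in $\hat\zetav$, with coefficients smooth in $\xv$. Thus $\hat\zetav=0$ implies $V_1=V_2$ and $\zeta_{52}=\zeta_{51}=0$. It follows that $e\le C\|\zetav\|$. The reverse bound and the remaining conditions follow from smoothness and $q''>0$.
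\end{proof}

\section{Local quadratic convergence}\label{sec:conv}

\subsection{A bound for the CG iterates}

When $\mu$ is very small, a small linear residual does not imply a short step. The next lemma uses instead the fact that the \emph{earlier} residuals were not small.

\begin{lemma}[Length of the CG iterates]\label{lem:cg}
The norms $\|\sv^k\|_M$ are nondecreasing in $k$. For every $\hv\in\mathbb R^d$ and $1\le k\le N$,
\begin{equation}\label{eq:cg}
 \|\sv^k\|_M\le2\|\hv\|_M+Q(-\hv)\Bigl(\sum_{i<k}\|\rv^i\|_{M^{-1}}^{-2}\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $Q$ is quadratic, \eqref{eq:galerkin} gives, for $i<k$,
\[
 Q(\sv^i)-Q(\sv^k)=(\rv^i+\rv^k)^T(\sv^k-\sv^i)=(\rv^i)^T\sv^k .
\]
The vectors $M^{-1}\rv^i$, $i<k$, form an $M$-orthogonal basis of $\mathcal K_k$. Hence
\begin{equation}\label{eq:parseval}
 \|\sv^k\|_M^2=\sum_{i<k}\frac{(Q(\sv^i)-Q(\sv^k))^2}{\|\rv^i\|_{M^{-1}}^2}.
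\end{equation}
Monotonicity follows because $Q(\sv^k)$ is nonincreasing. Up to this point the argument is classical \cite{HS52,S83}.

Convexity of $Q$ and $\rv^i\perp\sv^i$ give
\begin{equation}\label{eq:convex}
 Q(\sv^i)\le Q(-\hv)+2|(\rv^i)^T\hv|,\qquad0\le i\le N.
\end{equation}
Since $Q\ge0$, the right side also bounds the nonnegative number $Q(\sv^i)-Q(\sv^k)$. Insert this bound in \eqref{eq:parseval} and apply the triangle inequality in $\mathbb R^k$. Bessel's inequality
\[
 \sum_{i<k}\frac{|(\rv^i)^T\hv|^2}{\|\rv^i\|_{M^{-1}}^2}\le\|\hv\|_M^2
\]
then gives \eqref{eq:cg}.
\end{proof}

Define the step exponent
\[
 b=\min\bigl\{1,\max\{2-\delta/2,\,4-\gamma\}\bigr\}.
\]
Then $p=\min\{1+\delta,\gamma,2b\}$. The condition $p>1$ is equivalent to $b>1/2$, that is, to $\delta<3$ or $\gamma<7/2$. If $b<1$, then $\delta>2$, $\gamma>3$, and $p=2b$.

\begin{lemma}[One-step estimates]\label{lem:step}
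Under Assumption~\ref{ass}, let $p>1$. At every nonroot $\xv$ near $\xv^\circ$, the truncated step satisfies
\begin{gather}
 \|\sv\|\le Ce^b,\qquad e(\xv+\sv)\le Ce^p,\label{eq:onestep}\\
 \gv(\xv+\sv)=-\rv-\mu\sv+O(\|\sv\|^2+e^2).\label{eq:newgrad}
\end{gather}
If $b<1$, then also $e(\xv+\sv)\le C(\|\sv\|^2+e^2)$.
\end{lemma}
\begin{proof}
If $\delta<\infty$, then $\mu\asymp e^\delta$ and $\mu\|\sv^N\|^2\le Q(\sv^N)\le Q(-\hv)$. Lemma~\ref{lem:basic} and the monotonicity in Lemma~\ref{lem:cg} give
\[
 \|\sv\|\le C\|\sv^N\|\le C(e+e^{2-\delta/2}).
\]
If $\delta\ge2$ and $\gamma<\infty$, then $Q(-\hv)\le Ce^4$. At most $d$ residuals precede termination, and each has norm greater than $\epsilon\asymp e^\gamma$. Thus \eqref{eq:cg} gives
\[
 \|\sv\|\le C(e+e^{4-\gamma}).
\]
The better of the available bounds is $\|\sv\|\le Ce^b$. In particular, $\xv+\sv$ is also near $\xv^\circ$.

Let a subscript $+$ denote evaluation at $\xv+\sv$. Then
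\[
 \gv_+=J^T(G+HJ\sv)+J^T(G_+-G-HJ\sv)+(J_+-J)^TG_+ .
\]
The first term equals $-\rv-\mu\sv$. The second is $O(\|\sv\|^2)$, and the third is $O(\|\sv\|(e+\|\sv\|))$. This proves \eqref{eq:newgrad}. Lemma~\ref{lem:basic} now yields
\[
 e_+\le C(\epsilon+\mu\|\sv\|+\|\sv\|^2+e^2).
\]
For $b=1$, the right side is $O(e^{\min\{\gamma,1+\delta,2\}})=O(e^p)$. For $b<1$, both $\epsilon$ and $\mu$ are $O(e^2)$, so it is $O(\|\sv\|^2+e^2)=O(e^{2b})$.
\end{proof}

\subsection{Convergence rates}

\begin{theorem}[Local convergence of the truncated steps]\label{thm:main}
Under Assumption~\ref{ass}, let $0<\delta\le\infty$ and $1<\gamma\le\infty$, and suppose that $\delta<3$ or $\gamma<7/2$. Define $p$ by \eqref{eq:p}. There is $C>0$ such that, for every $\xv_0$ close enough to $\xv^\circ$, the iteration \eqref{eq:iter} remains in $U$, converges to a root $\xv_\infty$, and satisfies
\begin{equation}\label{eq:rates}
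 e_{t+1}\le Ce_t^{\,p},\qquad
 \|\xv_{t+1}-\xv_\infty\|\le C\|\xv_t-\xv_\infty\|^p
\end{equation}
for all $t$, where $e_t=e(\xv_t)$. In particular, both rates are quadratic if
\begin{equation}\label{eq:region}
 (\delta,\gamma)\in\bigl([1,\infty]\times[2,3]\bigr)\cup\bigl([1,2]\times[2,\infty]\bigr).
\end{equation}
\end{theorem}
\begin{proof}
If a root is reached, we extend the sequence by zero steps.

\textit{Step 1: Invariance and convergence.}
Choose a ball of radius $\varrho$ about $\xv^\circ$, contained in $U$, on which Lemma~\ref{lem:step} applies and $e(\xv+\sv)\le e(\xv)/2$. This is possible because $p>1$. With the constant of \eqref{eq:onestep}, require
\[
 \|\xv_0-\xv^\circ\|+Ce_0^b/(1-2^{-b})<\varrho .
\]
If $\xv_0,\dots,\xv_t$ lie in the ball, then $\|\sv_i\|\le C2^{-ib}e_0^b$ for $i\le t$, so $\xv_{t+1}$ lies in it too. Hence all iterates stay in the ball, and the first estimate in \eqref{eq:rates} holds. The steps are summable and $e_t\to0$, so the iterates converge to a root $\xv_\infty$. Summing the steps from index $t$ gives
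\[
 e_t\le\ell_t:=\|\xv_t-\xv_\infty\|\le Ce_t^b .
\]

\textit{Step 2: Rate of the iterates.}
If $b=1$, then $\ell_{t+1}\le Ce_{t+1}\le Ce_t^p\le C\ell_t^p$.

Suppose $b<1$. We have $\|\sv_t\|\ge e_t-e_{t+1}\ge e_t/2$, so the last assertion of Lemma~\ref{lem:step} gives $e_{t+1}\le C\|\sv_t\|^2$. Therefore
\[
 \ell_{t+1}\le Ce_{t+1}^b\le C\|\sv_t\|^{p}.
\]
For $\xv_0$ close enough to $\xv^\circ$, this is at most $\|\sv_t\|/2$. Then $\|\sv_t\|\le\ell_t+\ell_{t+1}$ implies $\|\sv_t\|\le2\ell_t$, and the second estimate follows.
\end{proof}

Thus the undamped Gauss--Newton method with CG tolerance $\|\gv\|^2$ converges quadratically under the error bound alone. It needs neither constant rank nor knowledge of the rank.

\begin{corollary}[Trust-region convergence from an accumulation point]\label{cor:tr}
Let $p>1$. Suppose that an infinite sequence generated by the method of Section~\ref{sec:tr} has an accumulation point $\xv^\circ$ satisfying Assumption~\ref{ass}. Then $\xv_t\to\xv^\circ$. For all large $t$, the full truncated step is accepted and \eqref{eq:rates} holds.
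\end{corollary}
\begin{proof}
Consider a nonroot $\xv$ near $\xv^\circ$ and any radius $\Delta$. Put $\varpi=\min\{\Delta,e\}$. All estimates below are uniform in $\Delta$. By \eqref{eq:cauchy}, $P\ge ce\varpi$.

By Lemmas~\ref{lem:cg} and~\ref{lem:step}, the whole CG polygon lies within $Ce^b$ of the origin. The minimizer of $Q$ along $-\gv$, say of length $L$, decreases $Q$ by $L\|\gv\|$. So the Cauchy step has length at most $Q(0)/\|\gv\|\le Ce$. Every trial step therefore satisfies $\|\sv\|\le\min\{\Delta,Ce^b\}$. Since $b>1/2$, we get $\|\sv\|^2=o(\varpi)$ as $\xv\to\xv^\circ$.

The inequality $Q(\sv)\le Q(0)$ gives $\|J\sv\|\le Ce$, and hence $\|J\sv\|\le C\varpi$. Also $\thetav(\xv+\sv)-\thetav(\xv)=J\sv+o(\varpi)$. Second-order expansion of the losses gives
\[
 F(\xv+\sv)-F(\xv)=\gv^T\sv+\tfrac12\|W\sv\|^2+o(e\varpi)\le-P+o(P).
\]
Thus, on a fixed neighborhood of $\xv^\circ$, the ratio is at least $1/2$. There the step is accepted and the radius does not decrease.

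Let $\Psi=(F-F^*)^{b/2}$. Concavity of $u\mapsto u^{b/2}$ and Lemma~\ref{lem:basic} give
\[
 \Psi(\xv)-\Psi(\xv+\sv)\ge ce^{b-2}P\ge ce^{b-1}\varpi\ge c\min\{\Delta,e^b\}\ge c\|\sv\|.
\]
Take an iterate $\xv_T$ sufficiently close to $\xv^\circ$. By telescoping, the subsequent path has length at most $C\Psi(\xv_T)$ and cannot leave the neighborhood. So the sequence converges, and its limit is $\xv^\circ$.

The radii are bounded below and $e_t\to0$, so eventually the CG polygon does not reach the boundary. At its endpoint, \eqref{eq:convex} gives $Q(\sv)\le Q(-\hv)+2\epsilon e=o(Q(0))$. Since no predicted reduction exceeds $Q(0)/2$, the Cauchy replacement is eventually not used. Theorem~\ref{thm:main} applies to the remaining iterates.
\end{proof}

\section{Sharpness of the parameter ranges}\label{sec:sharp}

Throughout this section, $M=E$. In Example~\ref{ex}, the Jacobian can acquire a small additional singular value away from the root set. An accurate, weakly damped solve then takes a long step almost tangent to that set. We show that this step can lead to another point of the same kind, farther from the roots.

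\subsection{The step near a change of rank}

For the loss in Example~\ref{ex}, set $h_0=q''(1)$ and $\kappa=-q'''(1)/(2h_0)$. Direct differentiation shows that, as $\beta\to0$,
\[
 h_0\sim\beta^{-2}\exp(-1/\beta),\qquad q'''(1)\sim-\beta^{-3}\exp(-1/\beta).
\]
Taking $\beta$ small, we may therefore assume that $h_0\le1$ and that $\kappa$ is as large as we wish. With squares of vectors taken entrywise, Taylor expansion gives
\begin{equation}\label{eq:loss}
 H=h_0E+O(\|\zetav\|),\qquad \zv:=H^{-1}G=\zetav+\kappa\zetav^2+O(\|\zetav\|^3).
\end{equation}
We write $K$ for positive constants that depend only on the map $\thetav$ and the point $\xv^\circ$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\beta$ and on the exponents.

\medskip\noindent\textit{An invariant subspace.}
Let $\mathcal L$ be the space of factor perturbations in which every slice is diagonal and $A_3,A_4,A_5$ receive the same perturbation. Put
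\[
 \mathcal S=\xv^\circ+\mathcal L,\qquad
 \mathcal Y=\{\yv\in\mathbb R^{12}:y_{3j}=y_{4j}=y_{5j},\ j=1,2\}.
\]
For $\xv\in\mathcal S$, each $V_j$ is diagonal. Hence $\zetav,G\in\mathcal Y$, $J\mathcal L\subset\mathcal Y$, and $H\mathcal Y=\mathcal Y$. The off-diagonal parts of $A_3,A_4,A_5$ sum to zero, so \eqref{eq:adjoint} gives $J^T\mathcal Y\subset\mathcal L$. Thus $J^T\mathcal Y$ contains $\gv$ and is invariant under $J^THJ+\mu E$. Every CG iterate lies in $J^T\mathcal Y$, and \eqref{eq:iter} preserves $\mathcal S$.

\medskip\noindent\textit{The nearly singular direction.}
For $\xv\in\mathcal S$ near $\xv^\circ$, there is a unique $\bm\omega(\xv)$ with $\sum_i\omega_iA_i=0$ and $\omega_3=\omega_4=\omega_5=-2$. It depends smoothly on $\xv$. Define
\begin{gather*}
 \yv(\xv)=\tfrac12\bigl((\tr V_2)\bm\omega,\,-(\tr V_1)\bm\omega,\,0,\,0\bigr)\in\mathcal Y,\\
 \vartheta(\xv)=\tfrac12\bigl[(V_1)_{11}(V_2)_{22}-(V_1)_{22}(V_2)_{11}\bigr].
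\end{gather*}
Then $\yv(\xv^\circ)=\yv^\circ$. Let $S=\diag(1,-1)$, and let $\nv(\xv)$ have $A_i$-blocks $\omega_iS$ and all other blocks zero. Formula \eqref{eq:adjoint} gives $J^T\yv=\vartheta\nv$.

Put $\mathcal Y_0=\mathcal Y\cap(\yv^\circ)^\perp$, so that $\mathcal Y=\mathbb R\yv(\xv)\oplus\mathcal Y_0$. By Proposition~\ref{prop:eb}, $J^T$ is uniformly injective on $\mathcal Y_0$ near $\xv^\circ$. The space $\mathcal N(\xv)=J^T\mathcal Y_0$ therefore varies smoothly. Let $\vv(\xv)$ be the orthogonal projection of $25\nv(\xv)$ onto $\mathcal N(\xv)^\perp$, and set
\[
 \sigma(\xv)=\yv^TJ\vv=\vartheta\,\nv^T\vv .
\]
Since $J^T\mathcal Y\subset\mathbb R\vv+\mathcal N$, the truncated step has an orthogonal decomposition
\[
 \sv=\xi\vv(\xv)+\sv_{\mathcal N},\qquad \xi\in\mathbb R,\quad\sv_{\mathcal N}\in\mathcal N(\xv).
\]

\medskip\noindent\textit{Values at the root.}
Let $\mathbf l\in\mathcal Y_0$ have the nonzero entries $l_{11}=-l_{21}=5$, $l_{12}=-l_{22}=4$, and $l_{24}=-l_{13}=28$. At $\xv^\circ$, the vector $\vv^\circ=25\nv+J^T\mathbf l$ has blocks
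\begin{gather*}
 \dot A_1=\diag(56,-66),\qquad \dot A_2=\diag(66,-56),\qquad
 \dot A_3=\dot A_4=\dot A_5=-50S,\\
 \dot B_1=\dot C_1=5S,\qquad \dot B_2=2\sqrt2S,\qquad \dot C_2=4\sqrt2S,\\
 \dot B_3=\dot C_3=-28E_{11},\qquad \dot B_4=\dot C_4=28E_{22}.
\end{gather*}
On the line $\xv^\circ+u\vv^\circ$, we have
\begin{gather*}
 V_1=(1+25u^2)E+10uS,\qquad V_2=(1+16u^2)E+10uS,\\
 \theta_{13}=(1+56u)(1-28u)^2,\qquad \theta_{24}=(1-56u)(1+28u)^2 .
\end{gather*}
It follows that $\vartheta=-90u^3$ and $\zetav=u^2\kv+O(u^3)$ on this line, where
\[
 (k_{i1},k_{i2})=\begin{cases}(1245,1236),&i=1,2,\\(-975,-984),&i=3,4,5,\end{cases}
 \qquad k_{13}=k_{24}=-2352 .
\]
In particular, $J(\xv^\circ)\vv^\circ=0$. So $\vv^\circ\perp\mathcal N(\xv^\circ)$, which shows that $\vv(\xv^\circ)=\vv^\circ$. Moreover, $\nv(\xv^\circ)^T\vv^\circ=1332$. Hence $\|J^T\yv\|\le K|\sigma|$ locally, and
\begin{equation}\label{eq:sigma3}
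 \sigma(\xv^\circ+u\vv^\circ)=\sigma_3u^3+O(u^4),\qquad\sigma_3=-90\cdot1332\ne0 .
\end{equation}
We also record that
\[
 \chi:=(\yv^\circ)^T\kv^2=6(1245^2-1236^2)+6(984^2-975^2)>0 .
\]
Varying $(B_1)_{11}$ shows that $\D\sigma(\xv^\circ)\ne0$ on $\mathcal L$. Finally, $\vartheta$ is unchanged if $V_2$ is replaced by $V_2-V_1$. So \eqref{eq:V} gives a smooth vector function $\mathbf c$ on $\mathcal S$ near $\xv^\circ$ such that
\begin{equation}\label{eq:ideal}
 \sigma(\xv)=\mathbf c(\xv)^T\zetav(\xv).
\end{equation}

For $1<a\le3/2$ and small $u\ne0$, let $\mathcal T_a(u)$ be the set of $\xv\in\mathcal S$ with
\begin{equation}\label{eq:T}
 \|\xv-\xv^\circ\|\le2\|\vv^\circ\||u|,\qquad
 \|\zetav-u^2\kv\|\le|u|^{1+a},\qquad
 \frac12\le\frac{|\sigma|}{|\sigma_3||u|^{2a}}\le2 .
\end{equation}
By Proposition~\ref{prop:eb}, $K^{-1}u^2\le e\le Ku^2$ on this set.

\begin{lemma}[A long tangential step]\label{lem:long}
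There are $K,\beta_0>0$ with the following property. Let $\beta\le\beta_0$, $1<a\le3/2$, $\delta\ge2a$, and $\gamma\ge a+2$. For all sufficiently small $|u|$ and all $\xv\in\mathcal T_a(u)$,
\begin{gather}
 K^{-1}\kappa|u|^{4-2a}\le|\xi|\le K\kappa|u|^{4-2a},\qquad
 \|\sv-\xi\vv^\circ\|\le K(|u\xi|+u^2),\label{eq:xi}\\
 \zetav+J\sv=O(u^4),\qquad
 \zetav(\xv+\sv)=\xi^2\kv+O(|u|\xi^2+u^2|\xi|).\label{eq:zetaplus}
\end{gather}
\end{lemma}
\begin{proof}
\textit{Step 1: The component in $\mathcal N$.}
For small $|u|$, we have $\|G\|,\|\gv\|\le Kh_0u^2<1$. Since $h_0\le1$, it follows that
\begin{equation}\label{eq:small}
 \mu\le Kh_0|u|^{4a},\qquad\|\rv\|\le Kh_0|u|^{2a+4}.
\end{equation}
The inequality $Q(\sv)\le Q(0)$ and \eqref{eq:loss} give $\|J\sv\|\le Ku^2$ and
\[
 \mu\|\sv\|\le\sqrt{\mu Q(0)}=O(|u|^{2a+2})=o(u^4).
\]
Write $\sv_{\mathcal N}=J^T\yv_0$ with $\yv_0\in\mathcal Y_0$, so that $\|\yv_0\|\le K\|\sv_{\mathcal N}\|$. From $\|\sv_{\mathcal N}\|^2=\yv_0^TJ\sv$ we obtain $\|\sv_{\mathcal N}\|\le Ku^2$. Together with $\|\vv-\vv^\circ\|\le K|u|$, this proves the second part of \eqref{eq:xi}.

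\textit{Step 2: A scalar equation for $\xi$.}
Decompose $G+HJ\sv=\pi\yv+\yv_1$ with $\pi\in\mathbb R$ and $\yv_1\in\mathcal Y_0$. By the definition of $\rv$,
\[
 \pi J^T\yv+J^T\yv_1=-\rv-\mu\sv=o(u^4).
\]
Taking the inner product with $\vv$ gives
\begin{equation}\label{eq:pi1}
 \pi\sigma=-\rv^T\vv-\mu\|\vv\|^2\xi=o(u^4).
\end{equation}
Hence $\pi J^T\yv=o(u^4)$, and injectivity on $\mathcal Y_0$ gives $\yv_1=o(u^4)$.

Put $\Gamma=\yv^TH^{-1}\yv$, so that $K^{-1}\le h_0\Gamma\le K$. Multiply $H^{-1}(\pi\yv+\yv_1)=\zv+J\sv$ by $\yv^T$. Since $\yv^TJ\sv_{\mathcal N}=O(|\sigma|u^2)=o(u^4)$, we get
\begin{equation}\label{eq:pi2}
 \Gamma\pi=\yv^T\zv+\sigma\xi+o(u^4).
\end{equation}
Eliminating $\pi$ from \eqref{eq:pi1} and \eqref{eq:pi2} yields
\begin{equation}\label{eq:scalar}
 \Bigl(1+\frac{\Gamma\mu\|\vv\|^2}{\sigma^2}\Bigr)\sigma\xi
 =-\yv^T\zv-\frac{\Gamma\,\rv^T\vv}{\sigma}+o(u^4).
\end{equation}

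\textit{Step 3: The size of $\xi$.}
By \eqref{eq:T} and \eqref{eq:small}, the factor in parentheses lies in $[1,K]$, and $|\Gamma\rv^T\vv/\sigma|\le Ku^4$. Expansion at a nearest root gives $\|\zetav-J\hv\|\le Ke^2$, so
\[
 |\yv^T\zetav|\le K(|\sigma|e+e^2)\le Ku^4 .
\]
By \eqref{eq:loss}, $\yv^T\zv=\yv^T\zetav+\kappa\chi u^4+o(u^4)$. Thus the right side of \eqref{eq:scalar} differs from $-\kappa\chi u^4$ by at most $Ku^4+o(u^4)$. Choose $\beta_0$ so that $\kappa\chi\ge4K$ whenever $\beta\le\beta_0$. For small $|u|$, the right side then has modulus between $\kappa\chi u^4/2$ and $2\kappa\chi u^4$. This proves the first part of \eqref{eq:xi}.

\textit{Step 4: The new residual.}
Now \eqref{eq:pi2} gives $\pi=O(u^4)$. Hence
\[
 \zetav+J\sv=H^{-1}(\pi\yv+\yv_1)+(\zetav-\zv)=O(u^4).
\]
We have $u^2=o(|\xi|)$, $\xi=O(u)$, and $\frac12\D^2\thetav(\xv^\circ)[\vv^\circ,\vv^\circ]=\kv$. Expanding $\zetav(\xv+\sv)$ about $\xv$ and using \eqref{eq:xi} gives the second part of \eqref{eq:zetaplus}.
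\end{proof}

\subsection{Lower bounds and loss of convergence}

\begin{theorem}[Sharpness in binary triple completion]\label{thm:sharp}
Fix a sufficiently small $\beta>0$ in Example~\ref{ex}. The following statements hold for all $0<\delta\le\infty$ and $1<\gamma\le\infty$.
\begin{enumerate}
\item If $\delta\ge3$ and $\gamma\ge7/2$, there are $\varrho>0$ and nonroot initial points arbitrarily close to $\xv^\circ$ for which $e_{t+1}\ge2e_t$ until $e_t\ge\varrho$. In particular, these sequences leave a fixed neighborhood of $\xv^\circ$.
\item If $1<p<2$, there are $c>0$ and nonroot points $\xv$ arbitrarily close to $\xv^\circ$ with $e(\xv+\sv)\ge c\,e(\xv)^p$.
\end{enumerate}
Consequently, the conclusion of Theorem~\ref{thm:main} holds with exponent two for all binary triple models satisfying Assumption~\ref{ass} if and only if \eqref{eq:region} holds.
\end{theorem}
\begin{proof}
\textit{Part 1.}
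Take $a=3/2$. For small $u\ne0$, the point $\xv^\circ+u\vv^\circ$ belongs to $\mathcal T_a(u)$. We claim that, for $\kappa$ large and then $|u|$ small,
\begin{equation}\label{eq:trap}
 \xv\in\mathcal T_a(u)\quad\Longrightarrow\quad\xv+\sv\in\mathcal T_a(\xi).
\end{equation}
By \eqref{eq:xi}, $K^{-1}\kappa|u|\le|\xi|\le K\kappa|u|$, and we may assume $|\xi|\ge3|u|$. The first condition in \eqref{eq:T} holds at $\xv+\sv$ because
\[
 \|\xv+\sv-\xv^\circ\|\le(2|u|+|\xi|)\|\vv^\circ\|+O(u^2)\le2\|\vv^\circ\||\xi| .
\]
The second holds because the last error term in \eqref{eq:zetaplus} is $O(|u|^3)=o(|\xi|^{5/2})$.

For the third, expand $\sigma(\xv+\sv)$ to third order. The remainder is $O(u^4)$. By \eqref{eq:ideal} and \eqref{eq:zetaplus},
\[
 |\sigma(\xv)+\D\sigma(\xv)\sv|
 =|\mathbf c^T(\zetav+J\sv)+(\D\mathbf c\,\sv)^T\zetav|\le Ku^2|\xi|+O(u^4).
\]
By \eqref{eq:sigma3}, $\D^2\sigma(\xv^\circ)[\vv^\circ,\vv^\circ]=0$ and $\D^3\sigma(\xv^\circ)[\vv^\circ,\vv^\circ,\vv^\circ]=6\sigma_3$. With \eqref{eq:xi}, these give
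\[
 |\D^2\sigma(\xv)[\sv,\sv]|\le K|u|\xi^2+O(u^4),\qquad
 \tfrac16\D^3\sigma(\xv)[\sv,\sv,\sv]=\sigma_3\xi^3+O(u^4).
\]
Therefore
\[
 |\sigma(\xv+\sv)-\sigma_3\xi^3|\le K|u|\xi^2+O(u^4)\le\bigl(K/\kappa+o(1)\bigr)|\xi|^3 .
\]
For $\kappa$ large and $|u|$ small, this is at most $|\sigma_3\xi^3|/2$. This proves \eqref{eq:trap}.

Moreover, $e(\xv+\sv)\ge K^{-1}\xi^2$ and $e(\xv)\le Ku^2$, so the distance at least doubles when $\kappa$ is large. Fix such a $\kappa$, and choose $u_*>0$ so that all these conclusions hold for $0<|u|\le u_*$. Starting from $\xv^\circ+u\vv^\circ$, apply \eqref{eq:trap} repeatedly. The modulus of the parameter at least triples each time, so it eventually exceeds $u_*$. At that iteration, $e_t\ge K^{-1}u_*^2=:\varrho$.

\textit{Part 2, case $b<1$.}
Take $a=2-b=\min\{\delta/2,\gamma-2\}\in(1,3/2)$. Choose $\dv\in\mathcal L$ with $\D\sigma(\xv^\circ)\dv=\sigma_3$. For small $u>0$, let
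\[
 \xv=\xv^\circ+u\vv^\circ+u^{2a}\dv .
\]
Then $\zetav=u^2\kv+O(u^{2a})$ and $\sigma=\sigma_3u^{2a}(1+o(1))$, so $\xv\in\mathcal T_a(u)$. Lemma~\ref{lem:long} gives $e(\xv+\sv)\asymp\xi^2\asymp u^{8-4a}\asymp e^{2b}=e^p$.

\textit{Part 2, case $b=1$.}
By \eqref{eq:galerkin}, $\rv\perp\sv$. Thus \eqref{eq:newgrad} and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:lower}
 e(\xv+\sv)\ge c\max\{\|\rv\|,\mu\|\sv\|\}-Ce^2 .
\end{equation}
If $p=1+\delta$, the assertion follows from $\|\sv\|\ge e-e(\xv+\sv)\ge e/2$.

It remains to treat $p=\gamma<\min\{2,1+\delta\}$. The matrix $J^THJ=h_0J^TJ$ at $\xv^\circ$ has two distinct positive eigenvalues $\Lambda_1,\Lambda_2$. Otherwise $JJ^T$ would be a multiple of the orthogonal projector onto $(\yv^\circ)^\perp$. Since $y_{13}^\circ=0$, this would force $\nabla\theta_{13}\perp\nabla\theta_{11}$, whereas their inner product is one.

Let $\dv_1,\dv_2$ be corresponding unit eigenvectors. Take $\xv=\xv^\circ+u\dv_1+c_0u^\gamma\dv_2$ with $c_0>0$ fixed and $u\downarrow0$. Then
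\[
 \gv=\Lambda_1u\dv_1+c_0\Lambda_2u^\gamma\dv_2+O(u^2),\qquad e\asymp u .
\]
The matrix in \eqref{eq:LM} differs from $(J^THJ)(\xv^\circ)$ by $o(u^{\gamma-1})$. So the first CG step is $\sv^1=-(1/\Lambda_1+o(u^{\gamma-1}))\gv$, and
\[
 \rv^1=c_0\Lambda_2(\Lambda_2/\Lambda_1-1)u^\gamma\dv_2+o(u^\gamma).
\]
Since $\epsilon\sim(\Lambda_1u)^\gamma$, CG stops at this step if $c_0$ is small. Now \eqref{eq:lower} gives $e(\xv+\sv)\ge ce^\gamma$.

The final assertion follows because \eqref{eq:region} is equivalent to $p=2$, and Parts 1 and 2 cover all parameters with $p<2$.
\end{proof}

\begin{remark}[The classical LM method]
Consider the polynomial system $\Phi:=\zetav-\kappa\zetav^2=0$, with $\kappa$ large. Near $\xv^\circ$, it has the same roots as $\zetav$ and satisfies the error bound. Put $Z=\diag(\mathbf 1-2\kappa\zetav)$. The classical LM system for $\Phi$ is \eqref{eq:LM} with $H=Z^2$, $G=Z\Phi$, and $\mu=\|\Phi\|^\delta$. Lemma~\ref{lem:long} and Part 1 use the loss only through the invariance of $\mathcal Y$, \eqref{eq:loss}, and \eqref{eq:small}. All three hold here with $h_0=1$. Hence the error bound guarantees local convergence of the exact classical method for $0<\delta<3$, as was known, and for no $\delta\ge3$.
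\end{remark}

Part 2 of Theorem~\ref{thm:sharp} concerns estimates with a constant independent of the starting point. For general $C^2$ maps, the loss of order caused by weak damping can also persist along a whole sequence.

\begin{proposition}[Sharpness along one sequence]
Suppose that $1/2<b<1$. There are a $C^2$ map $\thetav:\mathbb R^2\to\mathbb R^2$ and an infinite sequence \eqref{eq:iter}, with $f_\nu(u)=u^2/2$, that converges to a root satisfying Assumption~\ref{ass} and has $e_{t+1}\asymp e_t^p$.
\end{proposition}
\begin{proof}
Let $a=2-b$ and $\phi(\xv)=x_2+x_1^2$. In this proof, $\vv(\xv)$ is the unit vector in the direction $(1,-2x_1)$, which is orthogonal to $\nabla\phi$. We take $\thetav=(\phi,\phi^2+\psi)$. A step depends only on the value and gradient of $\psi$ at the current point. We first generate the sequence by prescribing
\begin{equation}\label{eq:jets}
 \psi(\xv_t)=0,\qquad\nabla\psi(\xv_t)=\sigma_t\vv(\xv_t),\qquad
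 \sigma_t=4\phi_t^a,\qquad\phi_t=\phi(\xv_t),
\end{equation}
and construct $\psi$ afterwards.

Consider one point near the origin with $\phi>0$. Both $\|G\|$ and $\|\gv\|$ equal $\phi(1+o(1))$. Hence $\mu\le2\phi^{2a}$ and $\|\rv\|\le2\phi^{a+2}$. Put $\widehat G=G+J\sv$ and $\xi=\vv^T\sv$. From $Q(\sv)\le Q(0)$ we get $\widehat G=O(\phi)$ and $\mu\sv=O(\phi^{1+a})$. The definition of $\rv$ reads
\[
 (\widehat G_1+2\phi\widehat G_2)\nabla\phi+\sigma\widehat G_2\vv=-\rv-\mu\sv .
\]
Its component along $\nabla\phi$ gives $\widehat G_1=\phi+\nabla\phi^T\sv=O(\phi^2)$. Therefore $\widehat G_2=-\phi^2+\sigma\xi+O(\phi^3)$. Its component along $\vv$ now gives
\[
 (\sigma^2+\mu)\xi=4\phi^{a+2}(1+O(\phi))-\rv^T\vv .
\]
Thus $\xi\asymp\phi^b$ and $\sv=\xi\vv+O(\phi)$. It follows that
\[
 \phi(\xv+\sv)=\widehat G_1+s_1^2\asymp\phi^{2b}=\phi^p .
\]
Start from $(0,\phi_0)$ with $\phi_0>0$ small. By induction, $0<\phi_{t+1}\le\phi_t/4$, and the sequence stays near the origin and converges.

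On the ball of radius $\phi_t/4$ about $\xv_t$, we have $\phi_t/2\le\phi\le3\phi_t/2$. These balls are therefore disjoint and miss the parabola $\phi=0$. Choose a smooth function $\Xi$, supported in the open unit ball, with $\Xi(0)=1$. Set
\[
 \psi(\xv)=\sum_t\sigma_t\,\vv(\xv_t)^T(\xv-\xv_t)\;\Xi\bigl(4(\xv-\xv_t)/\phi_t\bigr).
\]
The terms have $C^2$ norms $O(\phi_t^{a-1})$, which are summable. So $\psi$ is $C^2$, satisfies \eqref{eq:jets}, and vanishes on the parabola. The root set is this parabola, and $\|G\|\ge|\phi|\asymp e$ locally. This proves both assertions.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under a component-residual error bound, either damping or CG truncation can keep the LM step short. With tolerance exponent $2\le\gamma\le3$, quadratic convergence holds for every $\delta\ge1$ and without damping, both for full steps and in the trust-region method. The quadratic region \eqref{eq:region} is exact, and local convergence of full steps is guaranteed precisely when $\delta<3$ or $\gamma<7/2$. As in \cite{CYZ26}, the results concern roots of $G$. Minimizers with nonzero component residual are not covered.

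\end{document}
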